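\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{On The Tight Privacy Loss of Gaussian Thompson Sampling:\\
Stochastic Rewards, Many Arms and Tuned Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary of main results}

\citet{td18} state that Thompson Sampling with Gaussian prior has privacy loss $O(\ln^2T)$ after $T$ rounds, at $\delta=T^{-4}$. Theorem~\ref{thm:privacy} improves on this in two ways. For stochastic rewards and a fixed number $K$ of arms, it lowers the loss of the unmodified algorithm to $O(\ln T)$, with high probability over the rewards and whatever the gaps. This order is optimal. For arbitrary rewards and all $K\le T/(3\ln T)$, it identifies the worst-case loss up to absolute constants:
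\[
\Theta\Big(\ln^2T+e^{\sqrt{(2/3)\ln K}}\,\ln T+\sqrt{\ln K}\,e^{\sqrt{\ln K}}\Big).
\]
So the bound $O(\ln^2T)$ holds if and only if $\ln K\le\frac32(\ln\ln T)^2+O(\ln\ln T)$. Theorem~\ref{thm:control} gives the optimal trade-off between privacy and regret when only the sampling variances are increased. In particular, the worst-case loss can be reduced to $O(\sqrt{\ln K\ln T})$ while the regret stays $O(\sqrt{KT\ln K})$, and no nonincreasing variance schedule does better.

The rewards form a table $X\in[0,1]^{T\times K}$, and two tables are neighbors if they differ in one row. Let $P_X$ be the law of the whole sequence of actions. Let $\epsilon_\delta(X)$ be the least $\epsilon\ge0$ such that, for all neighbors $X'$ and all events $S$,
\[
P_X(S)\le e^\epsilon P_{X'}(S)+\delta\qquad\text{and}\qquad P_{X'}(S)\le e^\epsilon P_X(S)+\delta .
\]
The algorithm is $(\epsilon,\delta)$-differentially private when $\sup_X\epsilon_\delta(X)\le\epsilon$. The letters $c,C$ denote positive absolute constants that may change from line to line.

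\begin{theorem}[Privacy loss of unmodified Thompson Sampling]
\label{thm:privacy}
Let $2\le K\le T$ and $0<\delta<1/2$. Put
\[
\alpha=\sqrt{\ln K},\qquad \beta=\sqrt{\tfrac23\ln K},\qquad F=e^{\beta}\ln(T/\delta)+\alpha e^{\alpha}.
\]
\begin{enumerate}
\item[(a)] If the rows of $X$ are i.i.d.\ from any distribution, then $\epsilon_\delta(X)\le CF$ with probability at least $1-\delta$.
\item[(b)] Every table has $\epsilon_\delta(X)\le C(\ln^2T+F)$.
\item[(c)] Let $\delta=T^{-4}$, $T\ge C$ and $K\le T/(3\ln T)$. Some table has $\epsilon_\delta(X)\ge c(\ln^2T+F)$. Moreover the zero table, which is an i.i.d.\ table, has $\epsilon_\delta(0)\ge c\ln T$, and $\epsilon_\delta(0)\ge cF$ if $K\ge\ln^5T$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal control of the privacy loss through the variance]
\label{thm:control}
Let $K\ge2$, $\ell=\ln(1/\delta)\ge1$, $0<\epsilon\le\ell$ and $m=T/K\ge\ell^2$. Put
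\[
R^*=\min\Big\{T,\ \sqrt{KT\ln K}+\frac{\ln K}{\epsilon}\sqrt{KT\ell}\Big\}.
\]
\begin{enumerate}
\item[(a)] Let $\gamma=C_0\ell/\epsilon^2$ for a large absolute constant $C_0$. Sample an arm that has been pulled $n-1$ times with variance
\begin{equation}\label{eq:schedule}
\sigma_n^2=\frac{1+\gamma L_nv_n}{n},\qquad L_n=\ln\frac{eT}{n},\qquad
v_n=\min\Big\{\ln\frac T\delta,\ \sqrt{\frac mn+\frac nm}\Big\}.
\end{equation}
Then Thompson Sampling is $(\epsilon,\delta)$-differentially private, and its expected regret is at most $CR^*$ on every stochastic instance.
\item[(b)] Suppose also that $\delta\le c$, $\epsilon\ge\sqrt\delta$ and $m\ge\ln^2(K/\delta)$. If a nonincreasing sequence of variances $\sigma_n^2\ge1/n$ makes Thompson Sampling $(\epsilon,\delta)$-differentially private, then the expected regret is at least $cR^*$ on some stochastic instance.
\end{enumerate}
\end{theorem}

\section*{Introduction}

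In round $t$ of a multi-armed bandit problem, a learner pulls one of $K$ arms, $a_t$, and sees only the reward $X_{t,a_t}$. In the stochastic setting the rows of $X$ are i.i.d., arm $j$ has mean $\mu_j$, and the expected regret is $\E\sum_t(\max_j\mu_j-\mu_{a_t})$. When each row belongs to one person, later actions can reveal something about that person.

Thompson Sampling with Gaussian prior \citep[Algorithm 2]{ag13} works as follows. The \emph{count} $n_j(t)$ is one plus the number of pulls of arm $j$ before round $t$. The posterior mean $\hat\mu_j(t)$ is the sum of the rewards from those pulls divided by $n_j(t)$. The learner draws independent standard normals $Z_{j,t}$ and pulls the arm with the largest sample
\[
\theta_j(t)=\hat\mu_j(t)+\sigma_{n_j(t)}Z_{j,t}.
\]
The unmodified algorithm has $\sigma_n^2=1/n$ and regret $O(\sqrt{KT\ln K})$.

The idea that this sampling is private by itself, and can be made more so by raising the variance, is due to \citet{td18}. Their $\ln^2T$ bound comes with a sketch that composes per-round guarantees. Those guarantees improve with the count and not with time, so the sketch does not cover an arm that is rarely pulled. Theorem~\ref{thm:privacy} confirms their bound for small $K$ and disproves it for large $K$. They also state that privacy level $\epsilon$ adds only $O(\epsilon^{-1}\ln^2T)$ to the regret. When the whole action sequence is released, Theorem~\ref{thm:control}(b) rules this out. \citet{ou24} prove $\sqrt{T/2}$-Gaussian differential privacy, which corresponds to $\epsilon$ of order $T$, and they study constant variance multipliers. \citet{hu25} get better trade-offs with a different algorithm, which caps the number of samples and discards old rewards. \citet{mac26} treats Gaussian process sampling by composition.

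Other work adds external noise \citep{mt15,ss19,hh22} and can make the cost of privacy additive. We do not improve the regret of those algorithms. On the contrary, Theorem~\ref{thm:control}(b) shows that a nonincreasing variance schedule cannot match them.

Our upper bounds charge the privacy loss to the rounds in which the affected arm is pulled. This principle comes from the sparse vector technique and from target charging \citep{cl23,liu26}; see \citet{leb24} for selection with Gaussian noise. Lemma~\ref{lem:expost} is an output-dependent bound in the spirit of \citet{lig17}. Theorem~\ref{thm:privacy}(a) is a guarantee at typical data, as in random and per-instance privacy \citep{hall12,wang19}. The neighbor is arbitrary and the observer may know all other rows, but it is not a worst-case guarantee, and by part (c) it cannot be made one. Both of our regret arguments adapt those of \citet{ag13}.

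\section*{Results}

We write $\E_t$, $P_t$, $Q_t$ for conditioning on the past before round $t$. Let $\varphi,\Phi$ be the standard normal density and distribution function, $\bP=1-\Phi$ and $h=\varphi/\bP$. The function $h$ is increasing, with $u\le h(u)\le1+u_+$. Also $ce^{-u^2}\le\bP(u)\le\frac12e^{-u^2/2}$ for $u\ge0$.

By Markov's inequality, an adapted sequence $(Y_t)$ satisfies, with probability at least $1-\eta$,
\begin{equation}\label{eq:m1}
\textstyle\sum_tY_t\le\sum_t\ln\E_te^{Y_t}+\ln(1/\eta).
\end{equation}
If $0\le Y_t\le w$, applying this to $\pm Y_t/w$ shows that each of
\begin{equation}\label{eq:m2}
\textstyle\sum_tY_t\le2\sum_t\E_tY_t+w\ln(1/\eta),\qquad
\sum_t\E_tY_t\le2\sum_tY_t+2w\ln(1/\eta)
\end{equation}
holds with probability at least $1-\eta$.

We use two standard facts about laws $P,Q$. If $P(\ln\frac{dP}{dQ}>\epsilon)\le\delta$, then $P(S)\le e^\epsilon Q(S)+\delta$ for all $S$. Conversely, if the latter holds for all $S$, then
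\begin{equation}\label{eq:converse}
P\big(\ln\tfrac{dP}{dQ}\ge x\big)\ge2\delta\quad\Longrightarrow\quad\epsilon\ge x-\ln2 .
\end{equation}

\subsection*{Upper bounds on the privacy loss}

Fix neighbors $X,X'$ that differ in row $\tau$, and let $P,Q$ be the laws of the two runs. They agree through round $\tau$. Let $i=a_\tau$. Given the same past, the two runs then differ only in $\hat\mu_i$, by at most $1/n$, where $n=n_i(t)\ge2$.

For the upper bounds we also reveal the samples $\theta_j(t)$, $j\ne i$, in all rounds $t>\tau$. They have the same conditional law in both runs. Let $M=\max_{j\ne i}\theta_j(t)$ and $z=(M-\hat\mu_i(t))/\sigma_n$, with $\hat\mu_i$ computed from $X$. Given these samples, arm $i$ is pulled with probability $\bP(z)$ under $P$ and $\bP(z+s)$ under $Q$. Here $s$ is determined by the past, and $|s|\le1/(n\sigma_n)$. The log-likelihood ratio is therefore $\sum_{t>\tau}D_t$, where
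\[
D_t=\ln\frac{\bP(z)}{\bP(z+s)}\ \text{ if }a_t=i,\qquad
D_t=\ln\frac{\Phi(z)}{\Phi(z+s)}\ \text{ otherwise.}
\]
Put $p_t=P_t(a_t=i)$ and $q_t=Q_t(a_t=i)$. Expectations are under $P$.

\begin{lemma}[One round]\label{lem:round}
Let $\lambda,L\ge1$ be determined by the past, with $\lambda^2s^2L\le1$. Then
$\ln\E_te^{\lambda D_t}\le C\lambda^2s^2(Lp_t+e^{-L})$.
\end{lemma}

\begin{proof}
Since $\E_te^{-D_t}=1$, Taylor's formula gives
\[
\E_te^{\lambda D_t}-1=\E_t\big[e^{\lambda D_t}-1+\lambda(e^{-D_t}-1)\big]\le\lambda^2\,\E_t\big[D_t^2e^{\lambda|D_t|}\big].
\]
Condition on $z$. If $i$ is pulled, then $|D_t|\le|s|(2+z_+)$. This outcome contributes at most
$\lambda^2s^2\,\bP(z)(2+z_+)^2e^{(2+z_+)/\sqrt L}$.
For $z\le2\sqrt L$ this is at most $C\lambda^2s^2L\bP(z)$. For larger $z$ it is at most $C\lambda^2s^2e^{-z^2/4}\le C\lambda^2s^2e^{-L}$.

If $i$ is not pulled, then $|D_t|\le|s|h(1-z)$. This outcome contributes at most $\lambda^2s^2f(z)$, where $f(z)=\Phi(z)h(1-z)^2e^{h(1-z)}$. The ratio $f/\bP$ is continuous and tends to $0$ at $\pm\infty$, so $f\le C\bP$. Finally, $\E_t\bP(z)=p_t$.
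\end{proof}

For Lemmas~\ref{lem:expost} and~\ref{lem:stoch} and Theorem~\ref{thm:privacy} we take $\sigma_n^2=1/n$, so that $s^2\le1/n$. Let $g_{j,k}$ be the time from the $(k-1)$-th to the $k$-th pull of arm $j$, with the zeroth pull at time $0$. Summing over the pulls that occur by time $T$, define
\[
W_j=\sum_k\frac{1+\ln g_{j,k}}{k},\qquad W=\max_jW_j .
\]

\begin{lemma}[Waiting times control the loss]\label{lem:expost}
For all neighbors, $P\big(\sum_tD_t>C(W+F)\big)\le\delta/2$.
\end{lemma}

\begin{proof}
We use a bounded number of estimates, each failing with probability at most $\delta$. Dividing $\delta$ by a constant then gives the statement. Let $\Lambda=2\ln(eT/\delta)$. Call a round $t>\tau$ \emph{late} if $n\ge\Lambda$, and \emph{early} otherwise.

\step{Step 1: late rounds.}
Let $g$ be the time since the last pull of $i$, and $L=1+2\ln g\le\Lambda$. Lemma~\ref{lem:round} with $\lambda=1$ and \eqref{eq:m1} give
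\[
\sum_{\rm late}D_t\le C\sum_{\rm late}\frac{Lp_t+e^{-L}}{n}+\Lambda .
\]
Each pair $(n,g)$ occurs at most once, so $\sum e^{-L}/n\le\sum_{n,g\le T}1/(ng^2)\le C\ln T$. The variables $\one{a_t=i}L/n$ lie in $[0,1]$ and sum to at most $2W_i$. By \eqref{eq:m2}, the late rounds contribute at most $C(W+\Lambda)$.

\step{Step 2: early rounds.}
Except with probability $\delta$, we have $Z_{i,t}\le\sqrt\Lambda$ for all $t>\tau$. A pull of $i$ has $z\le Z_{i,t}$, so the early pulls contribute at most $\sum_{n<\Lambda}(2+\sqrt\Lambda)/\sqrt n\le C\Lambda$. For the other outcome,
\[
\E_te^{D_t\one{a_t\ne i}}-1=\E_t\frac{\Phi(z)\,(\Phi(z)-\Phi(z+s))}{\Phi(z+s)}\le C\,\E_t\bP(z+s)=Cq_t .
\]
For $z\ge0$ the inequality uses $\Phi(z+s)\ge\Phi(-1)$. For $z<0$ it uses $\Phi(z)^2\le C\Phi(z-1)$ and $\bP(z+s)\ge\bP(1)$. By \eqref{eq:m1}, it remains to show that $\sum_{\rm early}q_t\le CF$.

\step{Step 3: early rounds with $P_t(M\le1+\beta)\ge1/4$.}
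Since $\hat\mu_i\ge0$, we have $\bP(z+s)\le\bP(z)e^{|s|h(z)}\le\bP(z)e^{1+M_+}$. Also $\bP(z+s)$ decreases in $M$. Hence
\[
q_t\le4\,\E_t\big[\bP(z+s)\one{M\le1+\beta}\big]\le4e^{2+\beta}p_t .
\]
There are at most $\Lambda$ early pulls of $i$, so $\sum_{\rm early}p_t\le C\Lambda$ by \eqref{eq:m2}. These rounds contribute at most $Ce^\beta\Lambda$.

\step{Step 4: the other early rounds.}
Call an arm $j\neq i$ \emph{young} if its count is at most $2$, and let $u$ be the number of young arms. Any other arm $j\ne i$ exceeds $1+\beta$ with probability at most $\bP(\sqrt3\beta)\le1/(2K)$. So with probability at least $1/2$ none of them does. Since $P_t(M\le1+\beta)<1/4$, independence shows that some young arm exceeds $1+\beta$ with probability at least $1/2$. Also $P_t(\theta_i\le1)\ge1/2$. Thus $u\ge1$, and a young arm is pulled with probability at least $1/8$.

Let $\psi(x)=Q_t(\theta_i>x)$. For $x\ge0$ we have $\psi(x)\le Ce^x\bP(\sqrt2x)$. Indeed $\psi(x)\le\bP(\sqrt2(x-\frac12))$ if $n=2$, and $\psi(x)\le\bP(\sqrt3(x-1))$ if $n\ge3$ and $x\ge1$.

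Let $V$ be the positive part of the maximum of $u$ independent $\Gauss(0,\frac12)$ variables. Then $M_+$ stochastically dominates $V$, and $\psi(M)\le2\psi(M_+)$ because $\psi(0)\ge1/2$. By Cauchy--Schwarz,
\[
q_t\le2\E\psi(V)\le C\big(\E e^{2V}\big)^{1/2}\big(\E\bP(\sqrt2V)^2\big)^{1/2}\le C\omega(u),
\qquad \omega(u)=\frac{e^{\sqrt{\ln u}}}{u}.
\]
Here we used that $\Pr(V>\sqrt{\ln u}+x)\le e^{-x^2}$, and that $\bP(\sqrt2V)$ is at most the minimum of $u$ independent uniform variables.

Let $U=\sum_{j\text{ young}}(3-n_j)\in[u,2u]$. We have shown that $q_t\le C\,\E_t[\omega(U)\one{a_t\text{ is young}}]$. Each pull of a young arm lowers $U$ by one, and $\omega\le2$. By \eqref{eq:m2}, these rounds contribute at most
$C\sum_{U=1}^{2K}\omega(U)+C\Lambda\le C\alpha e^\alpha+C\Lambda$.
\end{proof}

The statistic $W$ is of order $\ln^2T$ only if the waits are long at many scales of the count. With stochastic rewards this is unlikely: long waits at one scale force much longer waits a few scales later, and time soon runs out.

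\begin{lemma}[Waiting times under stochastic rewards]\label{lem:stoch}
Let the rows of the table be i.i.d. One prescribed entry may then be overwritten by a prescribed value in $[0,1]$. Let $B=\ln K\ln T+\ln(1/\eta)$. Then $W\le CB$ with probability at least $1-\eta$ over the table and the algorithm.
\end{lemma}

\begin{proof}
Each estimate below is taken with failure probability $\eta/(CKT)$, which allows a union bound over arms and scales. Indices $r,r'$ range over $0,\dots,\lfloor\log_2T\rfloor$.

\step{Step 1: estimation errors.}
We may generate the successive rewards of each arm from its own i.i.d.\ sequence \citep[Section 4.6]{ls20}, and regard the overwriting as part of the policy. Consider the centered partial sums of these sequences that start at position $2^r$ and end before $2^{r+1}$. Let $2^{r/2}V_r$ be their largest absolute value over all arms. The $V_r$ are independent, and Hoeffding's maximal inequality gives $\Pr(V_r>x)\le2Ke^{-2x^2}$. Hence $\E e^{V_r^2}\le1+2K$, and $\sum_rV_r^2\le CB$ by \eqref{eq:m1}.

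Put $e_r=2+\sum_{r'}2^{-|r-r'|/2}V_{r'}$. By Young's convolution inequality, $\sum_re_r^2\le CB$. An arm with count in $[2^d,2^{d+1})$ has $|\hat\mu_j-\mu_j|\le2^{-d}(2+\sum_{r'\le d}2^{r'/2}V_{r'})$, where the $2$ covers the prior and the overwritten entry. Therefore
\begin{equation}\label{eq:err}
n_j(t)\ge2^r\quad\Longrightarrow\quad|\hat\mu_j(t)-\mu_j|\le2^{-r/2}e_r .
\end{equation}

Now fix any arm $i$. \emph{Block $r$} is the set of rounds with $n_i(t)\in I_r=[2^r,2^{r+1})$, and $T_r$ is its length. Let $w_r=2^{-r}\sum_{k\in I_r}\ln g_{i,k}$, summed over the pulls that occur. Then $W_i\le\sum_r(1+w_r)$ and $w_r\le\ln T$. Jensen's inequality gives $w_r\le\ln(1+2^{-r}T_r)$.

Let $\kappa\ge1$ be an integer constant, chosen below. Let $J_r$ be the set of arms whose count is at least $2^{r+\kappa}$ in some round of block $r$; note that $i\notin J_r$. Put $G_r=2^{r/2}\max_{j\in J_r}(\mu_j-\mu_i)_+$, with $G_r=0$ if $J_r$ is empty.

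\step{Step 2: a long block requires a large $G_r$.}
In a round of block $r$, call an arm \emph{light} if its count is below $2^{r+\kappa}$. By \eqref{eq:err}, a light arm is pulled whenever $Z_{j,t}\le\sqrt{2\ln K}$ for all $j\ne i$ and $Z_{i,t}>\sqrt2(G_r+2e_r+\sqrt{2\ln K})$. So along every path, the conditional probability of a light pull is at least $\exp(-C_1(G_r^2+e_r^2+\ln K))$ throughout the block. The constant $C_1$ does not depend on $\kappa$.

There are at most $K2^{r+\kappa}$ light pulls. By \eqref{eq:m2}, their conditional probabilities sum to at most $2K2^{r+\kappa}+CB$. This bounds $T_r$ and yields
\begin{equation}\label{eq:up}
w_r\le C_1G_r^2+C(e_r^2+\ln K+\kappa+2^{-r}B).
\end{equation}

\step{Step 3: a large $G_r$ forces longer waits later.}
Let $H_k$ be the sum of the conditional probabilities of pulling $i$ over the rounds with $n_i(t)=k$. Let $\xi_k=(\ln(1/H_k))_+$ if the $k$-th pull occurs, and $\xi_k=0$ otherwise. Given the past at the $(k-1)$-th pull, the $k$-th pull occurs with $H_k\le x$ with probability at most $x$. Indeed, this probability is the expected sum of the pull probabilities over the rounds where their running total is at most $x$. So $\xi_k$ is conditionally dominated by a standard exponential variable. Applying \eqref{eq:m1} to $\xi_k/(2k)$ gives $\sum_k\xi_k/k\le CB$.

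Suppose that all pulls $k\in I_{r+\kappa}$ occur. Throughout block $r+\kappa$, arm $i$ and all arms of $J_r$ have count at least $2^{r+\kappa}$. Compare $i$ with the best arm of $J_r$ and use \eqref{eq:err}. The conditional probability of pulling $i$ is then at most
\[
\exp\big(-\tfrac14(2^{\kappa/2}G_r-2e_{r+\kappa})_+^2\big)\le\exp\big(-2^{\kappa-3}G_r^2+e_{r+\kappa}^2\big),
\]
which is trivially true if $G_r=0$. For $k\in I_{r+\kappa}$, the sum $H_k$ is at most $g_{i,k}$ times this bound. Taking logarithms and averaging over $k$,
\begin{equation}\label{eq:down}
2^{\kappa-3}G_r^2\le w_{r+\kappa}+e_{r+\kappa}^2+2\sum_{k\in I_{r+\kappa}}\xi_k/k .
\end{equation}

\step{Step 4: summation.}
Choose $\kappa$ with $2^{\kappa-3}\ge2C_1$. Inequality \eqref{eq:down} applies to all nonempty blocks $r$ except the last $\kappa+1$. For those we use $w_r\le\ln T$. For the others we insert \eqref{eq:down} into \eqref{eq:up}. Summing gives $\sum_rw_r\le\frac12\sum_rw_r+CB$, so $W_i\le CB$.
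\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}(a) and (b)]
For (a), take a grid in $[0,1]$ with mesh at most $\delta/(4T)$ and at most $5T/\delta$ points. Let $A=\{W>CB\}$ be the bad event of Lemma~\ref{lem:stoch} with $\eta=\delta^3/(24T^3)$. Note that $B\le CF$, because $\ln K\le Ce^\beta$.

Let $\Xi(X)$ be the sum of $P_Y(A)$ over $Y=X$ and over all ways of forming $Y$ from $X$ by setting one entry to a grid value. There are at most $6T^3/\delta$ terms, so $\E\,\Xi(X)\le\delta^2/4$. Thus $\Xi(X)\le\delta/4$ with probability at least $1-\delta$. Fix such an $X$.

Let $X'$ be any neighbor, differing in row $\tau$. Round that row to the grid to get $X''$. This changes the conditional law of each action by at most $\delta/(4T)$ in total variation, so $P_{X'}(A)\le P_{X''}(A)+\delta/4$. Only the entry $(\tau,a_\tau)$ of the row is read. Splitting on the value of $a_\tau$ therefore gives $P_{X''}(A)\le\Xi(X)$. So $A$ has probability at most $\delta/2$ under both $P_X$ and $P_{X'}$. Lemma~\ref{lem:expost}, applied in both orders, proves (a).

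Part (b) follows from Lemma~\ref{lem:expost}, since always $W\le(1+\ln T)^2$.
\end{proof}

\subsection*{Lower bounds on the privacy loss}

For the lower bounds only the actions are observed.

\begin{lemma}[A round with zero means]\label{lem:zero}
Suppose that all posterior means are zero, and let $\pi_j$ be the probability of pulling $j$. Let $\pi_i(x)$ be the probability of pulling $i$ after its mean is raised to $x>0$.
\begin{enumerate}
\item[(a)] We have $\pi_j\le1/2$. If the variance of $j$ is at least that of $k$, then $\pi_j\ge\pi_k$.
\item[(b)] If all variances are at most $\sigma^2$, then $\ln(\pi_i(x)/\pi_i)\ge c\min\{1,x/\sigma\}\sqrt{\ln(1/\pi_i)}$.
\item[(c)] Let $\sigma_n^2=1/n$, $v\in\{2,3\}$, $N\ge C$ and $x_0=\sqrt{(2/v)\ln N}$. Suppose that $i$ has count $2$ and at least $N$ other arms have count at most $v$. Then $\pi_i(\frac12)\ge ce^{x_0}\pi_i$. If $v=3$, every arm $j$ of count $3$ also has $\pi_j\le N^{-1/4}\pi_i$.
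\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim holds because $\Pr(\theta_j>\theta_k)=1/2$. Let $f_j,f_k$ be the densities of the two samples, and condition on the maximum $w$ of the others. The difference of the two pull probabilities is the integral of $f_j(x)f_k(y)-f_k(x)f_j(y)$ over $\{x>y,\ x>w\}$. The integrand is nonnegative on the part where $x+y\ge0$. The reflection $(x,y)\mapsto(-y,-x)$ changes its sign and maps the rest of the domain into that part. So the integral is nonnegative.

(b) In the space of the normals $(Z_j)$, the set where $i$ wins with mean $x$ contains the $x/(\sqrt2\sigma)$-neighborhood of the set where it wins with mean $0$. The Gaussian isoperimetric inequality \citep{bor75} says that the $s$-neighborhood of a set of measure $\bP(u)$ has measure at least $\bP(u-s)$. Write $\pi_i=\bP(u)$ with $u\ge0$, and take $s=\min\{1,x/(\sqrt2\sigma)\}$. Then $\ln(\pi_i(x)/\pi_i)\ge s\,h(u-1)\ge cs(1+u)\ge cs\sqrt{\ln(1/\pi_i)}$.

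(c) Let $j$ be $i$, or an arm of count $3$ if $v=3$. At least $N$ arms other than $j$ have count at most $v$. The density of $\theta_j$ on the event that $j$ wins is
$\phi_j(x)=\sqrt{n_j}\,\varphi(\sqrt{n_j}x)\prod_{k\ne j}\Phi(\sqrt{n_k}x)$, so
\[
(\ln\phi_j)'(x)=-n_jx+\sum_{k\ne j}\sqrt{n_k}\,h(-\sqrt{n_k}x).
\]
For $x\le0$ this is at least $Nh(0)\ge1$. For $0\le x\le x_0-1$ it is at least
$-3x_0+N\varphi(\sqrt v(x_0-1))\ge-3x_0+ce^{2x_0}\ge1$.
Hence $\phi_j(x)\le\phi_j(x+1)/e$ for $x\le x_0-2$, and at least half the mass of $\phi_j$ lies above $x_0-2$.

Raising the mean of $i$ to $1/2$ multiplies $\phi_i(x)$ by $e^{x-1/4}$, which proves the first claim. If $v=3$ and $j$ has count $3$, then $\phi_j(x)/\phi_i(x)\le\sqrt{3/2}\,e^{-x^2/2}\le N^{-1/4}/2$ for $x\ge x_0-2$. This proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}(c)]
In both constructions $P$ is the law at the given table, and $Q$ is the law after the entry $(1,i)$ is changed from $0$ to $1$, with $i=2$. The event $a_1=i$ has probability $1/K$ under both. The terms $o(1)$ are uniform in $K$ as $T\to\infty$.

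\step{Step 1: a general bound at the zero table.}
Let $\widetilde P$ be the law that starts with $a_1=i$ and draws each later action from $P_t(\,\cdot\mid a_t\ne i)$. Under $\widetilde P$, arm $i$ keeps count $2$. Fix $H\le\ln T$. Let $\nu$ be the first round with $\sum_{t=2}^\nu p_t\ge H$, or $T$ if there is none. This sum is at most $H+1/2$.

The sum reaches $H$ with $\widetilde P$-probability $1-o(1)$. Indeed, by Lemma~\ref{lem:zero}(a) each unpulled arm has probability at least $1/K$ per round. So all arms are pulled within $\lceil K\ln T\rceil$ further rounds, except with probability $K/T$. After that $p_t\ge1/K$, and $2K\ln T+3\le T$.

Suppose that, for some $\rho>1$,
\begin{equation}\label{eq:rho}
\widetilde P\,(q_t\ge\rho p_t\text{ for all }2\le t\le\nu)\ge1/2 .
\end{equation}
Under $\widetilde P$, the ratio $Q_t(a_t)/P_t(a_t)$ has conditional mean $(1-q_t)/(1-p_t)\le e^{-(q_t-p_t)}$, as $q_t\ge p_t$. Apply \eqref{eq:m1} with $\eta=1/8$. With $\widetilde P$-probability at least $1/4$, the path $(a_1,\dots,a_\nu)$ has $\ln(P/Q)\ge(\rho-1)H-\ln8$. Every such path has
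$P/\widetilde P=K^{-1}\prod_{t=2}^\nu(1-p_t)\ge K^{-1}e^{-2H-1}\ge T^{-3}/e$.
These paths thus have total $P$-probability at least $2T^{-4}$, and \eqref{eq:converse} gives
\begin{equation}\label{eq:zerolb}
\epsilon_\delta(0)\ge(\rho-1)H-\ln16 .
\end{equation}

\step{Step 2: three choices of $(\rho,H)$.}
By Lemma~\ref{lem:zero}(b), \eqref{eq:rho} always holds with $\rho=1+c$. Taking $H=\ln T$ gives $\epsilon_\delta(0)\ge c\ln T$. For the other two choices let $K\ge\ln^5T$.

Take $H=\alpha$, and let $U$ be the number of arms other than $i$ with count at most $2$. It decreases only when an arm of count $2$ is pulled. By symmetry with $i$, this has conditional $\widetilde P$-probability at most $2Up_t$. So $\ln(1+U)$ starts at $\alpha^2$ and falls by at most $2p_t$ per round in conditional expectation. By Markov's inequality, with probability at least $1/2$ it stays at least $\alpha^2-4\alpha-2$ up to round $\nu$. Lemma~\ref{lem:zero}(c) with $v=2$ gives \eqref{eq:rho} with $\rho=ce^\alpha$. Hence $\epsilon_\delta(0)\ge c\alpha e^\alpha$.

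Take $H=\ln T$. While at least $K/2$ other arms have count at most $3$, Lemma~\ref{lem:zero}(c) with $v=3$ gives $q_t\ge ce^\beta p_t$. It also bounds the conditional $\widetilde P$-probability of pulling an arm of count $3$ by $CK^{3/4}p_t$. The expected number of such pulls in this period, up to round $\nu$, is at most $CK^{3/4}\ln T=o(K)$. Ending the period takes at least $K/2-1$ of them. So \eqref{eq:rho} holds with $\rho=ce^\beta$, and $\epsilon_\delta(0)\ge ce^\beta\ln T$ by \eqref{eq:zerolb}. Altogether $\epsilon_\delta(0)\ge cF$.

\step{Step 3: a table with a shrinking gap.}
If $K<\ln^5T$ then $F\le C\ln^2T$, and if $K>T^{1/100}$ then $F\ge\ln^2T$. So it remains to find a table with loss $c\ln^2T$ when $K\le T^{1/100}$. Let arm $1$ pay $\Delta_t=t^{-1/8}$ in round $t$, and let all other arms pay $0$. Work under $P$ given $a_1=i$. By Gaussian tail and Chernoff bounds, the following hold with probability $1-o(1)$:
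\begin{itemize}
\item $|Z_{j,t}|\le2\sqrt{\ln T}$ for all $j$ and all $t\ge2$;
\item for every $t\ge T^{1/10}$, at least $t/10$ rounds $s\in[2,t]$ have $Z_{1,s}\ge1$;
\item for every $t\ge2\sqrt T$, more than $\sqrt t$ rounds $s\in[t/2,t]$ have $Z_{i,s}\ge\sqrt{(\ln t)/2}$.
\end{itemize}
Assume these events. Fix $t\ge\sqrt T$, and call an arm light if its count is below $N=64\,t^{1/4}\ln T$. There are at most $KN$ pulls of light arms. In rounds $2,\dots,t$, a non-light arm $j\ne1$ has $\theta_j\le\Delta_t/4$. In those rounds $\hat\mu_1\ge\Delta_t(1-1/n_1)$, so $\theta_1>\Delta_t/4$ if arm $1$ is not light or if its normal is at least $1$.

While arm $1$ is light, every round with $Z_{1,s}\ge1$ is therefore a light pull. So arm $1$ stops being light by round $\lceil11KN\rceil\le t$. After that, every pull of another arm is light. Hence
\begin{equation}\label{eq:few}
\text{arms other than $1$ are pulled at most $13KN\le t^{0.3}$ times up to round $t$.}
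\end{equation}
In particular $n_1(t)\ge t/2$. Since $\hat\mu_1\le\frac87n_1^{-1/8}$, we get $\theta_1(t)\le\frac32\Delta_t$ for all $t\ge\sqrt T$.

Now let $t\ge2\sqrt T$, and suppose that $n_i(t)\le\frac18t^{1/4}\ln t$. Then each round $s$ counted in the third event has $\theta_i(s)\ge2\Delta_t>\theta_1(s)$, which contradicts \eqref{eq:few}. So $n_i(t)>\frac1{16}t^{1/4}\ln T$. Consequently, for each integer $k\in[T^{1/5},T^{1/4}]$, the $k$-th pull of $i$ occurs. Its time $t_k$ is at least $2\sqrt T$ by \eqref{eq:few}, and $n_i(t_k)=k$. Thus
\begin{equation}\label{eq:info}
\sum_k\Delta_{t_k}^2\ge\sum_k\frac{\ln T}{16k}\ge c\ln^2T .
\end{equation}

\step{Step 4: the likelihood ratio at this table.}
Let $\mathcal T$ be the set of rounds with $t\ge\sqrt T$, $n_1(t)\ge t/2$ and $n=n_i(t)\ge T^{1/5}$. Membership is determined by the past, and on the events above $\mathcal T$ contains every $t_k$. By \eqref{eq:info} and \eqref{eq:m2} with $\eta=1/T$, we have $\sum_{t\in\mathcal T}\Delta_t^2p_t\ge c\ln^2T$ with probability $1-o(1)$.

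Let $t\in\mathcal T$. Then $\hat\mu_1\ge\Delta_t/2$, so $P_t(M<\Delta_t/4)\le T^{-2}$. If $M\ge\Delta_t/4$, the bound $h(u)\ge u$ gives
\[
\bP(\sqrt nM-1/\sqrt n)\big/\bP(\sqrt nM)\ge e^{M-1/n}\ge1+\Delta_t/5 .
\]
So $q_t-p_t\ge\Delta_t(p_t-T^{-2})/5$, and $(\sqrt{q_t}-\sqrt{p_t})^2\ge c\Delta_t^2(p_t-2T^{-2})$.

Finally, $Y_t=\frac12\ln(Q_t(a_t)/P_t(a_t))$ satisfies $\E_te^{Y_t}\le1-\frac12(\sqrt{q_t}-\sqrt{p_t})^2$ in every round. By \eqref{eq:m1} with $\eta=1/T$, we get $\ln(P/Q)\ge c\ln^2T$ with probability $1-o(1)$ given $a_1=i$. Unconditionally the probability is at least $1/(2K)\ge2\delta$, and \eqref{eq:converse} completes the proof.
\end{proof}

\subsection*{Controlling the privacy loss}

\begin{proof}[Proof of Theorem~\ref{thm:control}(a)]
\emph{Privacy.} Return to the setting of Lemma~\ref{lem:round}. The schedule \eqref{eq:schedule} has $v_n\ge1$, $nv_n\ge\ell$ and $s^2\le1/(\gamma L_nnv_n)$. Moreover
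\[
\sum_{n\le T}\frac1{nv_n}\le\sum_{n\le T}\frac1{n\ln(T/\delta)}+\sum_{n\le m}\frac1{\sqrt{mn}}+\sum_{n>m}\frac{\sqrt m}{n^{3/2}}\le C .
\]
Apply \eqref{eq:m2} to $\one{a_t=i}/(nv_n)\le1/\ell$. It gives $\sum_tp_t/(nv_n)\le C$ with probability at least $1-\delta/2$. For $C_0\ge16$, Lemma~\ref{lem:round} applies with $\lambda=4\ell/\epsilon$ and $L=L_n$. Since $e^{-L_n}\le n/T$, inequality \eqref{eq:m1} gives, with total probability at least $1-\delta$,
\[
\lambda\sum_tD_t\le\ln\frac2\delta+\frac{C\lambda^2}{\gamma}\sum_t\Big(\frac{p_t}{nv_n}+\frac1T\Big)\le2\ell+\frac{C\ell}{C_0}\le4\ell
\]
for $C_0$ large. That is, $\sum_tD_t\le\epsilon$.

\step{Regret.}
Formula \eqref{eq:schedule} is nonincreasing for real $n\in[1,T]$. Let $*$ be an optimal arm, and let $j$ have gap $\Delta=\mu_*-\mu_j>0$. We claim that, for real $N\in[1,T]$,
\begin{equation}\label{eq:pulls}
\sigma_N^2\le\frac{\Delta^2}{32L_N}\quad\Longrightarrow\quad\E[\text{number of pulls of }j]\le CN .
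\end{equation}
Generate each arm's rewards from its own i.i.d.\ sequence, and let $\hat\mu_{j,n}$ be the posterior mean at count $n$. Put $y=\mu_j+\Delta/2$. At most $N$ pulls have count below $N$.

A pull at count $n\ge N$ with $\theta_j>y$ needs $\hat\mu_{j,n}>\mu_j+\Delta/4$ or $\sigma_nZ_{j,t}>\Delta/4$. For each $n$, the first has probability at most $e^{-n\Delta^2/8}\le e^{-L_N}$, as $1/n\le\sigma_N^2$. For each $t$, the second has probability at most $e^{-L_N}$. These pulls contribute at most $2Te^{-L_N}\le N$.

For the pulls with $\theta_j\le y$ we use the device of \citet{ag13}. Let $O_n$ be the odds of $\theta_*\le y$ against $\theta_*>y$ at count $n$, given $\hat\mu_{*,n}$. By independence of the samples,
\[
P_t(a_t=j,\ \theta_j\le y)\le P_t(\max\nolimits_k\theta_k\le y)\le O_{n_*(t)}P_t(a_t=*).
\]
Arm $*$ is pulled at most once at each count, so these pulls contribute at most $\sum_{n\le T}\E O_n$.

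Put $\zeta=(\mu_*-\hat\mu_{*,n})/\sigma_n$ and $d=\Delta/(2\sigma_n)$, so that $O_n=\Phi(\zeta-d)/\bP(\zeta-d)$. If $\zeta\le d/2$, then $O_n\le e^{-d^2/8}$. Otherwise $O_n\le Ce^{\zeta^2}\le Ce^{3\zeta^2/2}e^{-d^2/8}$. Since $\sigma_n^2\ge1/n$, Hoeffding's inequality gives $\Pr(\zeta>1+x)\le e^{-2x^2}$ for $x\ge0$. Hence $\E O_n\le Ce^{-\Delta^2/(32\sigma_n^2)}$. The sum over $n$ is at most $CN+CTe^{-L_N}\le CN$, which proves \eqref{eq:pulls}.

Let $\rho=\sqrt{mL_m}+\sqrt{\gamma m}\,L_m$, where $L_m=\ln(eK)$. For $1\le n\le m$ we have $nL_n\le mL_m$, $nv_n\le\sqrt{2mn}$ and $L_n\le L_m(1+\ln(m/n))$. Therefore
\[
n^2\sigma_n^2L_n=nL_n+\gamma nv_nL_n^2\le C\rho^2 .
\]
For a large constant $C_2$, every arm with $\Delta>C_2\rho/m$ thus meets the condition of \eqref{eq:pulls} with $N=C_2\rho/\Delta\in[1,m]$. Each such arm contributes regret at most $C\rho$. The remaining arms together contribute at most $C_2\rho T/m$. The regret is at most $\min\{T,CK\rho\}\le CR^*$.
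\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}(b)]
Let $n^*=\lceil m/300\rceil$ and $\sigma=\sigma_{n^*}$. We show that privacy forces $\sigma$ to be large, and that this forces regret. Let $P$ be the law at the zero table, and let $Q$ be the law when the first row is replaced by ones. Put $\eta=\delta/(5K)$. The assumptions give $\ln(1/\eta)\le m/10^4$.

\step{Step 1: under $P$ the arms are balanced.}
Fix an arm $j$, and let $\pi_t=P_t(a_t=j)$. Define
\[
Y_t=\one{n_{a_t}(t)\ge n_j(t)}+\one{a_t=j}\,\#\{k\ne j:\ n_k(t)\le n_j(t)\}\in[0,K].
\]
We have $\sum_{s\le t}Y_s\ge t$. Indeed, a round missed by the first term pulls an arm $k$ at a count $n$ below that of $j$. Arm $j$ was pulled earlier at count $n$, and the second term counted $k$ in that round. Each pair $(k,n)$ arises at most once.

By Lemma~\ref{lem:zero}(a) and the monotonicity of the variances, each term of $Y_t$ has conditional mean at most $\min\{1,K\pi_t\}$. So \eqref{eq:m2} gives
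\begin{equation}\label{eq:balance}
\sum_{s\le t}\min\{1,K\pi_s\}\ge t/5\qquad\text{for }t=t_0:=\lceil T/20\rceil\text{ and for }t=T .
\end{equation}
In particular $\sum_{s\le t_0}\pi_s\ge m/100$. By \eqref{eq:m2}, arm $j$ then has count at least $n^*$ after round $t_0$.

If $j$ has more than $2m$ pulls, then at least $K/2$ arms have fewer, so $\pi_t\le2/K$. Two more uses of \eqref{eq:m2} show that the count of $j$ never exceeds $7m$, and then that $\sum_t\pi_t\le15m$. We used \eqref{eq:m2} five times, so all this holds for all arms with probability at least $1-\delta$.

Let $i=a_1$. Call a round $t>t_0$ \emph{good} if all counts lie in $[n^*,7m]$ and $1/20\le Kp_t\le300$. This depends only on past actions. Consider \eqref{eq:balance} for $j=i$ and $t=T$. The rounds up to $t_0$ contribute at most $T/20+1$. Those with $Kp_t<1/20$ contribute at most $T/20$, and there are at most $T/20$ rounds with $Kp_t>300$. So with $P$-probability at least $1-\delta$ there are at least $N=\lfloor T/30\rfloor$ good rounds.

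\step{Step 2: a binomial test.}
Under $Q$, the mean of arm $i$ in a good round is at least $1/(7m)$. Also $\ln(1/p_t)\ge c\ln K$, since $p_t\le\min\{1/2,300/K\}$. Lemma~\ref{lem:zero}(b) gives
\[
q_t\ge(1+u)p_t,\qquad u=c\min\Big\{1,\frac{\sqrt{\ln K}}{m\sigma}\Big\}\le1 .
\]
Let $p_0=1/(20K)$. In each of the first $N$ good rounds, if $i$ is pulled, record a success with probability $p_0/p_t$. This is a randomized function of the actions. The conditional probability of a success is $p_0$ under $P$, and at least $(1+u)p_0$ under $Q$.

Put $d=\sqrt{Np_0\ell/18}$ and $b=\Pr(\mathrm{Bin}(N,p_0)\le Np_0-d)$. Let $S$ be the event that $N$ good rounds occur and give at most $Np_0-d$ successes. Then $P(S)\ge b-\delta$. By stochastic domination,
\[
Q(S)\le\Pr\big(\mathrm{Bin}(N,(1+u)p_0)\le Np_0-d\big)\le e^{-ud}\,b,
\]
because the ratio of the two binomial masses at $k$ is at most $\exp(u(k-Np_0)/(1-p_0))$.

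The reverse Chernoff bound of \citet{ky15} states that $\Pr(\mathrm{Bin}(N,p)\le(1-x)Np)\ge e^{-9x^2Np}$ if $p,x\in(0,\frac12]$ and $x^2Np\ge3$. Since $\ell$ is large and $m\ge\ell^2$, it applies here and gives $b\ge\sqrt\delta$. Privacy now yields $1-2\sqrt\delta\le e^{\epsilon-ud}$, so $ud\le\epsilon+4\sqrt\delta\le5\epsilon$. We have $d\ge c\sqrt{m\ell}\ge c\ell^{3/2}$ and $\epsilon\le\ell$, so the minimum in $u$ must be its second term. Together with $\sigma^2\ge1/n^*\ge1/m$, this gives
\begin{equation}\label{eq:sigma}
\sigma\ge\frac c{\sqrt m}\Big(1+\frac{\sqrt{\ell\ln K}}{\epsilon}\Big).
\end{equation}

\step{Step 3: regret.}
Let arm $1$ always pay $\Delta=\min\{1,c\sigma\sqrt{\ln K}\}$, and let the other arms pay $0$. In a round $t\le T/1200$, at most $K/4$ arms have count above $n^*$. So at least $K/4$ suboptimal arms have standard deviation at least $\sigma$. For $c$ small, the largest of their samples exceeds $\Delta$ with probability bounded below by an absolute constant. Independently, $\theta_1\le\Delta$ with probability at least $1/2$. The regret is therefore at least $cT\Delta$, which is at least $cR^*$ by \eqref{eq:sigma}.
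\end{proof}

\section*{Conclusion}

The privacy loss of Gaussian Thompson Sampling has two sources. Long waits between pulls cost $\ln^2T$ on a table with a shrinking gap, but at most $\ln K\ln T$ on stochastic rewards. Competition among arms with very few pulls causes the terms exponential in $\sqrt{\ln K}$. Larger variances remove both, at a multiplicative cost in regret that no nonincreasing schedule avoids.

Two questions remain. In the stochastic setting at $\delta=T^{-4}$, our bounds match for fixed $K$ and for $K\ge\ln^5T$, but in between they differ by a factor $(\ln T)^{o(1)}$. Also, Theorem~\ref{thm:control}(b) concerns variances that depend only on an arm's own count. We do not know the best trade-off when they may depend on the whole history of actions.

\end{document}
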